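\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cR{{\mathcal R}}

\begin{document}

\title{Group Sparse Recovery by the Primal Dual Active Set Algorithm: Sharp Noise Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much noise the group primal dual active set algorithm with continuation of Jiao, Jin and Lu can tolerate. Let $T$ be the group sparsity, $\mu$ the blockwise mutual coherence, and $t$ the ratio of the noise level to the size of the smallest nonzero group. Finite-step convergence to the oracle solution was known for $t<(1-3T\mu)/2$, and, for groups of size one, for $t<(1-(2T-1)\mu)/2$. We prove convergence on the whole range $\mu<1/(2T-1)$ and give matching counterexamples. If the discrepancy principle is applied only at fixed points of the inner iteration, the worst-case threshold for $t$ is
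\[
\big(1+O(\mu^{1/3})\big)\min\Big\{\tfrac12,\Big(\sum\nolimits_{j\ge 2T-1}(1-j\mu)_+^2\Big)^{1/2}\Big\},
\]
uniformly in $T\geq2$. For $\mu\le10^{-3}$ and $1-(2T-1)\mu\ge2\mu^{1/3}$, the threshold is exactly that of the best possible recovery procedure. For the original stopping rule, the same formula holds with only the first term of the sum.
\end{abstract}

\begin{IEEEkeywords}
group sparsity, blockwise mutual coherence, primal dual active set algorithm, support recovery, noise threshold
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{basic} task in signal processing and statistics is to find which columns of a matrix $\Psi\in\mathbb R^{n\times p}$ have produced the data
\begin{equation}\label{model}
y=\Psi x^\dag+\eta,\qquad \|\eta\|\le\epsilon .
\end{equation}
In group sparse recovery the columns are partitioned into groups $G_1,\dots,G_N$, and at most $T$ of the subvectors $x^\dag_{G_i}$ are nonzero. One looks for the set $\cA^\dag$ of these groups and for the least-squares fit $x^o$ on it, called the oracle solution.

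\subsection{The active set approach}

Jiao, Jin and Lu \cite{JJL17} approach this task through the functional
\[
J_\lambda(x)=\tfrac12\|\Psi x-y\|^2+\lambda\,\#\{i:x_{G_i}\ne0\}.
\]
Their group primal dual active set algorithm with continuation (GPDASC) alternates thresholding with least squares, while $\lambda$ is repeatedly multiplied by a factor $\rho\in(0,1)$. Let $\mu$ be the blockwise mutual coherence (BMC) of $\Psi$, and suppose that
\begin{equation}\label{noise}
\epsilon\le tm,\qquad m=\min_{i\in\cA^\dag}\|\Psi_{G_i}x^\dag_{G_i}\| .
\end{equation}
Their main theorem \cite[Theorem 13]{JJL17} states that GPDASC reaches $x^o$ in finitely many steps if $\rho$ is close enough to one and
\begin{equation}\label{old}
\mu<\frac1{3T},\qquad t<\frac{1-3T\mu}2 .
\end{equation}
For groups of size one, the same authors \cite{JJL15} obtained convergence under
\begin{equation}\label{classical}
\Delta:=1-(2T-1)\mu>0,\qquad t<\Delta/2 .
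\end{equation}
The requirement $\Delta>0$ cannot be removed, because at $\mu=1/(2T-1)$ two different $T$-sparse vectors can have the same image \cite{CWX10}. It remains to decide how large $t$ may be.

\subsection{The noise threshold and our contributions}

We show that the answer is governed by the function
\begin{equation}\label{Sigma}
\Sigma(\gamma)=\Big(\sum_{j\ge0}(\gamma-j\mu)_+^2\Big)^{1/2},\qquad
\max\Big\{\gamma^2,\frac{\gamma^3}{3\mu}\Big\}\le\Sigma(\gamma)^2\le\gamma^2+\frac{\gamma^3}{3\mu},
\end{equation}
where $\gamma>0$, $a_+=\max\{a,0\}$, and the bounds come from comparison with an integral. Note that $\Sigma(\Delta)\gg\Delta$ as soon as $\Delta\gg\mu$. There are three contributions.

First, the iterates of GPDASC reach $x^o$ for $t$ up to $(1-O(\mu^{1/3}))\min\{1/2,\Sigma(\Delta)\}$. To stop there, it suffices to accept an iterate only if it is also a fixed point of the inner loop. The iteration itself is unchanged. When $\mu\le10^{-3}$ and $\Delta\ge2\mu^{1/3}$, no procedure, even exhaustive search, tolerates more noise in the worst case. For example, with $T=400$ and $\mu=10^{-3}$, condition \eqref{old} fails and \eqref{classical} gives $t<0.1005$, whereas the exact threshold is $0.4998\ldots$

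Second, the term $\Sigma(\Delta)$ is sharp, including its leading constant. Slightly above this noise level there are problems on which the algorithm never selects a correct group.

Third, with the original stopping rule the threshold is $(1+O(\mu^{1/3}))\min\{1/2,\Delta\}$. An explicit sufficient condition for this rule, valid for all $\mu<1/(2T-1)$, contains both \eqref{old} and \eqref{classical}.

\subsection{Connections with existing works and organization}

Condition \eqref{classical} is the standard coherence guarantee for support recovery in bounded noise. It was proved for orthogonal matching pursuit (OMP) in \cite{DET06,CW11}, and for block OMP in \cite{BE11}. Herzet et al.\ \cite{HDS16} extended it to orthogonal least squares and relaxed it for decaying coefficients. Later work on continuation covers iterative thresholding for $T\mu<1/2$ \cite{JJL17b}, and active set methods for other penalties under a restricted isometry condition \cite{HJJ21}. These proofs keep every iterate inside the true support, which is what ties the noise level to the coherence margin. The error bound for $\ell^1$ minimization in \cite{CWX10} is likewise of order $\epsilon/\Delta$, and that for combinatorial $\ell^0$ minimization in \cite{DET06} is of order $\epsilon/\sqrt\Delta$. Forward-backward selection \cite{Z11} may pick wrong atoms, but its analysis uses sparse eigenvalues of order well above $2T$, which can vanish when $T\mu$ is near $1/2$.

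Several ingredients below come from earlier work. The induction along the continuation path follows \cite{JJL15,JJL17}. Comparing the threshold with $\mu$ times an $\ell^1$ error is a device used by Chen et al.\ \cite{CLWY18} for soft thresholding. Herzet et al.\ \cite{HSIG13} proved that noiseless OMP started from $b$ wrong atoms succeeds if $\Delta-b\mu>0$, and these margins are the terms of $\Sigma(\Delta)$. Our counterexamples modify the equiangular matrices of \cite{CWX10,HSIG13}. The new steps are to bound the number of wrong groups by the noise energy needed to admit them, to prove that they leave again, and to show that this bound is sharp.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:alg} recalls the algorithm and states the convergence theorem, and Section \ref{sec:sharp} establishes its sharpness. The proofs are collected in the appendix and use no external results.

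\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting and notations}

As in \cite{JJL17}, each $\Psi_{G_i}$ has full column rank but may be arbitrarily ill conditioned. GPDASC works with the matrices $\Psi_{G_i}\bar\Psi_{G_i}^{-1}$ and the variables $\bar\Psi_{G_i}x_{G_i}$, where $\bar\Psi_{G_i}=(\Psi_{G_i}^t\Psi_{G_i})^{1/2}$. We pass to these variables once and for all. Thus, without loss of generality,
\[
\Psi_{G_i}^t\Psi_{G_i}=I,\qquad m=\min_{i\in\cA^\dag}\|x^\dag_{G_i}\|.
\]
We write $x_i$ for $x_{G_i}$, $x_\cA$ for the restriction of $x$ to a set $\cA$ of groups, and $\|x\|_1=\sum_i\|x_i\|$. Groups in $\cA^\dag$ are called true, and the others false.

Let $x(\cA)$ minimize $\|\Psi x-y\|$ over vectors supported on $\cA$, and put
\[
d(\cA)=\Psi^t(y-\Psi x(\cA)),\qquad z(\cA)=x(\cA)+d(\cA).
\]
Then $z_i=x_i$ for $i\in\cA$ and $z_i=d_i$ otherwise. We call $\|z_i(\cA)\|$ the score of group $i$. For $\cA=\cA^\dag$ the three vectors are denoted by $x^o,d^o,z^o$.

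\subsection{Blockwise mutual coherence}

The BMC is the largest cosine of an angle between the ranges of two different groups. In our variables it equals $\max_{i\ne j}\|\Psi_{G_i}^t\Psi_{G_j}\|$. Let $\cP(\mu,T,t)$ be the class of problems \eqref{model}, of any dimensions and group sizes, that have BMC at most $\mu$, have $1\le|\cA^\dag|\le T$, and satisfy \eqref{noise}. The following is assumed throughout.

\begin{assumption}\label{ass}
The problem belongs to $\cP(\mu,T,t)$, and $0<\mu<1/(2T-1)$.
\end{assumption}

We use the constants
\[
L=1+\frac1\mu,\qquad M=L-T,\qquad
\beta=\Big(\frac{(1+\mu)M}{M+1}\Big)^{1/2}=\Big(1-\frac{(T-1)\mu^2}{1-(T-2)\mu}\Big)^{1/2}.
\]
Direct calculation gives
\begin{equation}\label{const}
L-2T=\frac\Delta\mu,\qquad \frac{1+\mu}2<\mu M=\frac{1+\mu+\Delta}2\le\beta\le1,\qquad \beta^{-2}\le1+\mu .
\end{equation}
The next two lemmas are proved in Appendix \ref{app:basic}.

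\begin{lemma}\label{lem:gram}
Let $e$ be supported on a set $\cC$ of groups with $|\cC|<L$, and let $\emptyset\ne\cQ\subseteq\cC$. Then
\[
(1+\mu)\frac{L-|\cC|}{L-|\cC|+|\cQ|}\,\|e_\cQ\|^2\le\|\Psi e\|^2\le\big(1+(|\cC|-1)\mu\big)\|e\|^2 .
\]
In particular, $x(\cA)$ is unique if $|\cA|<L$.
\end{lemma}

We measure the effect of the noise on group $i$ by $v_i=\|z^o_i-x_i^\dag\|$. This is $\|x_i^o-x_i^\dag\|$ for a true group and $\|d_i^o\|$ for a false one. Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be these numbers in decreasing order, continued by zeros.

\begin{lemma}\label{lem:noise}
\begin{itemize}
\item[(i)] We have $v_{(1)}\le\epsilon/\beta$, and $\sum_{l\le k}v_{(l)}^2\le(1+(2k-1)\mu)\epsilon^2$ for all $k\ge1$.
\item[(ii)] If $t<\beta/2$ and $\cA\subseteq\cA^\dag$, then $\|\Psi x(\cA)-y\|\le\epsilon$ if and only if $\cA=\cA^\dag$.
\end{itemize}
\end{lemma}

\section{Group Primal Dual Active Set Algorithm}\label{sec:alg}

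\subsection{GPDASC algorithm}

With the threshold $\tau=\sqrt{2\lambda}$, one inner update of GPDASC is the map
\[
\Phi_\tau(\cA)=\{i:\|z_i(\cA)\|>\tau\}.
\]
Algorithm \ref{alg} restates the method of \cite{JJL17} in this notation. Here $K_{\max}$ counts inner updates, as in \cite{JJL15}; the listing in \cite{JJL17} starts its counter at zero. We consider two stopping rules:
\begin{itemize}
\item[(D)] $\|\Psi x(\cA)-y\|\le\epsilon$;
\item[(F)] $\|\Psi x(\cA)-y\|\le\epsilon$ and $\Phi_\tau(\cA)=\cA$.
\end{itemize}
Rule (D) is the discrepancy principle used in \cite{JJL17}. The extra test in (F) is the one that already ends the inner loop. We say that the algorithm \emph{succeeds} if it terminates with $\cA=\cA^\dag$, and hence returns $x^o$.

\begin{algorithm}
\caption{GPDASC \cite{JJL17}}\label{alg}
\begin{algorithmic}[1]
\STATE Given $\rho\in(0,1)$ and $K_{\max}\ge1$, start from $\lambda_0=\frac12\|y\|^2$ and $\cA=\emptyset$.
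\FOR{$s=1,2,\dots$}
\STATE Put $\lambda_s=\rho\lambda_{s-1}$ and $\tau=\sqrt{2\lambda_s}$.
\STATE Repeat $\cA\leftarrow\Phi_\tau(\cA)$ until $\cA$ is unchanged or $K_{\max}$ updates have been made.
\STATE If the stopping rule holds, return $\cA$ and $x(\cA)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

The continuation step uses up part of the margin $\Delta$. What remains is
\[
\Delta_\rho=\Delta-(1-\sqrt\rho)(1+\mu)=\sqrt\rho\,(1+\mu)-2T\mu .
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\Delta_\rho>0$, and let $K_{\max}\ge1$ be arbitrary.
\begin{itemize}
\item[(i)] If $t\le\beta\Delta_\rho/(1+\mu+\Delta)$, then Algorithm \ref{alg} succeeds with either stopping rule.
\item[(ii)] Let $\mu\le1/20$ and $\gamma=\min\{\Delta_\rho,1/5\}$. If
\begin{equation}\label{cond}
t\le\min\Big\{\frac{\Sigma(\gamma)}{(1+\mu+\Delta+\gamma)^{3/2}},\ \frac{3\sqrt\rho-2}2-5\mu\Big\},
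\end{equation}
then it succeeds with rule (F). With rule (D) it terminates at some $\cA\supseteq\cA^\dag$, and
$\cA^\dag=\{i:\|x_i(\cA)\|>\epsilon/\sqrt{1-2\mu}\}$.
\item[(iii)] Let $\mu\le10^{-3}$, $\Delta\ge2\mu^{1/3}$ and $\sqrt\rho\ge1-\mu$. If $t<\beta/2$, then it succeeds with rule (F).
\end{itemize}
\end{theorem}

The proof is in Appendices \ref{app:step} and \ref{app:main}; here is its outline. We follow the energy
\[
u(\cA)=\mu\|x^o-x(\cA)\|_1,
\]
which bounds the difference between each score and its oracle value. While $u\le\tau-v_{(b+1)}$, at most $b$ false groups can be selected. This inequality persists down to $\tau=m/2$ provided that, roughly, $v_{(b+1)}\le(\Delta-b\mu)m$. One such $b$ is enough, and to violate the condition for every $b$ the noise must have norm about $\Sigma(\Delta)m$. Once $\tau$ is near $m/2$, the number of misclassified groups falls to at most $b$, then to a constant, and then to zero.

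\begin{remark}
By \eqref{const}, part (i) applies whenever $t\le\Delta_\rho/2$. The proof in \cite{JJL17} takes $\sqrt\rho>2(T\mu+t)/(1-T\mu)$, which implies $\Delta_\rho>2t$. So part (i) contains \cite[Theorem 13]{JJL17}, including its range of $\rho$.
\end{remark}

\begin{remark}
Part (ii) does not need slow continuation. For the value $\rho=0.7$ used in \cite{JJL17}, it covers $T\mu\le0.41$ and $t\le1/4$ once $\mu$ is small enough.
\end{remark}

\subsection{Computational complexity}

In all three cases the proof shows that the last threshold is at least $\rho^{3/2}m/3$. The number of outer iterations is therefore at most $3+2\log(3\|y\|/m)/\log(1/\rho)$. Every least-squares problem involves fewer than $L$ groups and has a unique solution. The extra test in (F) costs $O(p)$ operations, since $x$ and $d$ are already available.

\section{Sharpness of the conditions}\label{sec:sharp}

\subsection{Counterexamples}

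Part (i) of the next theorem is a standard two-point argument, included to identify the best possible threshold. Parts (ii) and (iii) concern the algorithm. The proof is in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $T\ge2$ and $0<\mu<1/(2T-1)$.
\begin{itemize}
\item[(i)] If $t\ge\beta/2$, no function of $(\Psi,y,\epsilon)$ returns $\cA^\dag$ on all of $\cP(\mu,T,t)$.
\item[(ii)] Let $\Delta\le1/3$ and $t>\Sigma(\Delta)/(1-\mu-\Delta)$. There is a problem in $\cP(\mu,T,t)$ on which, for every $\rho$ close enough to one and every $K_{\max}$, no active set contains a true group, however long Algorithm \ref{alg} is run.
\item[(iii)] Let $K_{\max}=K\le T$ and $t>(\Delta+(K-1)\mu)/(1-K\mu)$. There is a problem in $\cP(\mu,T,t)$ on which Algorithm \ref{alg} with rule (D) fails for every $\rho$ close enough to one.
\end{itemize}
\end{theorem}

The examples have groups of size one. A Kronecker product with an identity matrix gives the same examples for any common group size.

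\subsection{Comparison with existing conditions}

Let $t_F(\mu,T)$ be the supremum of those $t$ for which there is $\rho_0<1$ such that Algorithm \ref{alg} with rule (F) succeeds on all of $\cP(\mu,T,t)$, for every $\rho\in(\rho_0,1)$ and every $K_{\max}\ge1$. Define $t_D(\mu,T)$ in the same way for rule (D). The following result is proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor}
As $\mu\to0$, uniformly over all $T\ge2$ with $\Delta>0$,
\[
t_F=\big(1+O(\mu^{1/3})\big)\min\{\tfrac12,\Sigma(\Delta)\},\qquad
t_D=\big(1+O(\mu^{1/3})\big)\min\{\tfrac12,\Delta\}.
\]
If $\mu\le10^{-3}$ and $\Delta\ge2\mu^{1/3}$, then $t_F=\beta/2$, and no procedure has a larger threshold.
\end{corollary}

By \eqref{Sigma} there are three regimes: $t_F\sim\Delta$ for $\Delta\le\mu$, $t_F\sim(\Delta^3/(3\mu))^{1/2}$ for $\mu\ll\Delta\le(3\mu/4)^{1/3}$, and $t_F\sim1/2$ for larger $\Delta$. Table \ref{tab} evaluates the explicit conditions.

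\begin{table}[h]
\centering
\caption{Admissible $t$ as $\rho\to1$, rounded down. Starred entries are the optimum $\beta/2$.}\label{tab}
\begin{tabular}{cccccc}
\hline
$T$&$\mu$&\eqref{old}&\eqref{classical}&Theorem \ref{thm:main}(i)&Theorem \ref{thm:main}(ii), (iii)\\
\hline
$100$&$1/400$&$0.125$&$0.251$&$0.333$&$0.468$\\
$100$&$1/300$&none&$0.168$&$0.251$&$0.473$\\
$400$&$10^{-3}$&none&$0.100$&$0.167$&$0.499^*$\\
$490000$&$10^{-6}$&none&$0.010$&$0.019$&$0.499^*$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

GPDASC converges to the oracle solution on the full coherence range $\mu<1/(2T-1)$. Because it can discard groups, it tolerates far more noise than arguments that exclude false selections can show. With a fixed-point test in the stopping rule and small $\mu$, its noise threshold is optimal among all procedures unless $\Delta<2\mu^{1/3}$. In that window we have determined the threshold up to a factor $1+O(\mu^{1/3})$. Its exact value there, and the exact threshold for a fixed $\rho$, remain open.

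\appendix

\subsection{Proof of Lemmas \ref{lem:gram} and \ref{lem:noise}}\label{app:basic}

\begin{IEEEproof}[Proof of Lemma \ref{lem:gram}]
Expanding the square gives $\big|\|\Psi e\|^2-\|e\|^2\big|\le\mu(\|e\|_1^2-\|e\|^2)$. The upper bound follows from $\|e\|_1^2\le|\cC|\|e\|^2$. We also obtain $\|\Psi e\|^2\ge(1+\mu)(\|e\|^2-\|e\|_1^2/L)$. Give each group of $\cQ$ the weight $(L-|\cC|+|\cQ|)/|\cQ|$ and each other group of $\cC$ the weight one. The weights sum to $L$, so the Cauchy--Schwarz inequality gives
\[
\frac{\|e\|_1^2}L\le\frac{|\cQ|}{L-|\cC|+|\cQ|}\|e_\cQ\|^2+\|e_{\cC\setminus\cQ}\|^2 .
\]
This proves the lower bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:noise}]
The noise is the orthogonal sum of $\eta_1=\Psi(x^o-x^\dag)$ and $\eta_2=y-\Psi x^o$. By Lemma \ref{lem:gram}, the sum of $v_i^2$ over $q$ true groups is at most $\frac{1+q/M}{1+\mu}\|\eta_1\|^2$, and the sum over $r<L$ false groups is at most $(1+(r-1)\mu)\|\eta_2\|^2$. The latter holds for every $r$, since the proof of the upper bound in Lemma \ref{lem:gram} did not use $|\cC|<L$. The cases $q=1$ and $r=1$ give $v_{(1)}\le\epsilon/\beta$. As $1/M\le2\mu$, both factors are at most $1+(2k-1)\mu$ when $q,r\le k$. This proves (i).

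For $\cA=\cA^\dag$ the residual has norm $\|\eta_2\|\le\epsilon$. If $\cA\subsetneq\cA^\dag$, then $e=x(\cA)-x^\dag$ is supported on $\cA^\dag$ and has a group of norm at least $m$. Lemma \ref{lem:gram} gives $\|\Psi e\|\ge\beta m$, so the residual has norm at least $\beta m-\epsilon>\epsilon$.
\end{IEEEproof}

\subsection{Estimates along the continuation path}\label{app:step}

For a set $\cA$ let $\cQ=\cA^\dag\setminus\cA$ and $\cR=\cA\setminus\cA^\dag$, with sizes $q$ and $r$, and let $u=u(\cA)$. The groups in $\cQ\cup\cR$ are called misclassified. Primes and subscripts on $\cA$ carry over to these quantities.

\begin{lemma}\label{lem:step}
Let $r<M$ and $\cA'=\Phi_\tau(\cA)$. Then
\begin{align}
&(M+q-r)u\le(1+\mu)\sum_{i\in\cQ}\|x_i^o\|+\sum_{j\in\cR}v_j,\label{energy}\\
&(1+\mu)\|x_i^o\|\le\begin{cases}\tau+u,&i\in\cQ'\setminus\cA,\\ (1+\mu)\tau+u,&i\in\cQ'\cap\cA,\end{cases}\label{missed}\\
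&v_j>\tau-u\quad(j\in\cR'),\qquad v_i\ge m-\tau-u\quad(i\in\cQ').\label{wrong}
\end{align}
If also $r'<M$, then
\begin{equation}\label{next}
(M+q'-r')u'\le q'\big((1+\mu)\tau+u\big)+r'v_{(1)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $|\cA|\le T-q+r<L$. Put $h=x^o-x(\cA)$. Then $z-z^o=(\Psi^t\Psi-I)h$, and hence
\begin{equation}\label{score}
\|z_i-z_i^o\|\le u-\mu\|h_i\|\quad\text{for all }i .
\end{equation}
For $i\in\cA$ we have $z_i-z_i^o=-h_i-d_i^o$, so $(1+\mu)\|h_i\|\le u+\|d_i^o\|$. Recall that $d_i^o=0$ for true groups. Outside $\cA$, $h_i=x_i^o$ on $\cQ$ and $h_i=0$ elsewhere. Summing over $i$ and using $(1+\mu)\|h\|_1=Lu$ gives \eqref{energy}.

If $i\in\cQ'\setminus\cA$, then $h_i=z_i^o=x_i^o$ and $\|z_i\|\le\tau$, so \eqref{score} gives the first case of \eqref{missed}. If $i\in\cQ'\cap\cA$, then $\|x_i^o\|\le\tau+\|h_i\|$ and $(1+\mu)\|h_i\|\le u$, which gives the second. In both cases $m-v_i\le\|x_i^o\|\le\tau+u$. For $j\in\cR'$, \eqref{score} gives $\tau<v_j+u$. This proves \eqref{wrong}. Finally, \eqref{next} follows from \eqref{energy} for $\cA'$ and \eqref{missed}.
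\end{IEEEproof}

Put $\theta=\sqrt\rho$. Switch off the stopping rule and number all inner updates consecutively. This gives
\begin{equation}\label{path}
\cA_0=\emptyset,\qquad \cA_{k+1}=\Phi_{\tau_k}(\cA_k),\qquad \theta\tau_k\le\tau_{k+1}\le\tau_k,\qquad\tau_k\to0 .
\end{equation}
In all convergence statements $t<\beta/2$, so $y\ne0$ by Lemma \ref{lem:noise}(ii). Since $\Phi_\tau(\emptyset)=\emptyset$ for $\tau\ge\|y\|$, we may put the thresholds $\theta^{-j}\|y\|$, $j=J,\dots,0$, in front of the sequence without affecting the later sets. Thus $\tau_0$ may be taken as large as we wish.

\begin{lemma}\label{lem:inv}
Let $0\le b<M$ be an integer, $W_b=\sum_{l\le b}v_{(l)}$, $g\ge v_{(b+1)}$ and $\tau_*>0$. Suppose that
\begin{equation}\label{barrier}
(\Delta_\rho/\mu-b)\,\tau_*\ge(M-b)g+W_b .
\end{equation}
Take $\tau_0\ge\max\{\tau_*,u(\emptyset)+g\}$, and let $k_*$ be the first index with $\tau_{k_*}<\tau_*$. Then $r_k\le b$ and $u_k\le\tau_k-g$ for all $k\le k_*$.
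\end{lemma}

\begin{IEEEproof}
The claim holds for $k=0$. Assume it for some $k<k_*$, drop the index $k$, and use primes for $k+1$. Put $U=\tau-g$ and $V=\theta\tau-g\le U$. By \eqref{wrong}, each $j\in\cR'$ has $v_j>g$, so $r'\le b$. Hence the sums of $v_j$ over $\cR$ and over $\cR'$ are at most $W_b$.

Inequality \eqref{barrier} remains true with $\tau\geq\tau_*$ in place of $\tau_*$, and $\Delta_\rho/\mu=\theta L-2T$. Therefore
\begin{equation}\label{UV}
(L-b)V\ge T(\tau+U)+W_b,\qquad\text{and so}\qquad (M-b)U\ge T\tau+W_b .
\end{equation}
We claim that
\begin{equation}\label{claim}
(1+\mu)\sum_{i\in\cQ'}\|x_i^o\|\le T\tau+q'U .
\end{equation}
If $q'\le T-1$, this follows from \eqref{missed}, because $(T-1)(1+\mu)\le T$. If $q'=T$, then $\cQ\subseteq\cQ'=\cA^\dag$, and \eqref{energy} and \eqref{missed} give $(M-b)u\le q\tau+W_b$. By \eqref{UV} and $\mu M\le1$, this implies $u\le U-(T-q)\mu\tau$. Summing \eqref{missed} now bounds the left side of \eqref{claim} by $T(\tau+u)+(T-q)\mu\tau\le T(\tau+U)$, as claimed.

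By \eqref{energy} for $\cA'$, \eqref{claim} and \eqref{UV},
\[
(M+q'-b)u'\le T\tau+q'U+W_b\le(L-b)V-(T-q')U\le(M+q'-b)V .
\]
Thus $u'\le V\le\tau_{k+1}-g$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{IEEEproof}
By scaling, assume $m=2$, so that $\epsilon\le2t$. We use two facts about stopping.
\begin{itemize}
\item[(S1)] If an update with threshold $\tau$ produces $\cA^\dag$ and $\Phi_\tau(\cA^\dag)=\cA^\dag$, then the current outer iteration ends at $\cA^\dag$, and both rules hold there.
\item[(S2)] If (F) holds for $\cA$ at threshold $\tau$, then all $\|d_i(\cA)\|\le\epsilon$. Hence $\Phi_{\tau'}(\cA)=\cA$ for $\epsilon\le\tau'\le\tau$, and the sequence \eqref{path} stays at $\cA$ while the thresholds are at least $\epsilon$.
\end{itemize}
Below we deduce $\Phi_\tau(\cA)=\cA^\dag$ from \eqref{wrong} and an upper bound on $u(\cA)$. Since $u(\cA^\dag)=0$, each such deduction also gives $\Phi_\tau(\cA^\dag)=\cA^\dag$, so (S1) applies.

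\medskip\noindent\textbf{Step 1} (part (i)). By \eqref{const}, Lemma \ref{lem:inv} applies with $b=0$, $g=\epsilon/\beta$ and $\tau_*=1$. So $\cA_k\subseteq\cA^\dag$ for $k\le k_*$. At $k=k_*$ we have $\tau_k<1$ and $u_k\le\tau_k-g$. By \eqref{wrong}, a group misclassified by $\cA_{k+1}$ would have $v_i>g$, contrary to Lemma \ref{lem:noise}(i). Thus $\cA_{k+1}=\cA^\dag$. Since $t<\beta/2$, Lemma \ref{lem:noise}(ii) excludes an earlier stop at another set.

\medskip\noindent\textbf{Step 2} (choice of $b$). In this step and the next, let $\xi\ge0$ and $\gamma$ be any numbers with
\begin{equation}\label{general}
0<\gamma\le\min\{1/5,\Delta_\rho-2\xi\},\qquad t\le\Sigma(\gamma)(1+\mu+\Delta+\gamma)^{-3/2}.
\end{equation}
Put $\ell=\gamma/\mu$. We claim that some integer $0\le b<\ell$ satisfies
\begin{equation}\label{goodb}
(M-b)v_{(b+1)}+W_b\le\ell-b .
\end{equation}
Suppose not. Multiply the reversed inequalities by $\ell-b$ and add them. Since
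\begin{equation}\label{sum}
\sum_{j\ge1}(a-j)_+\le a^2/2\qquad(a\ge0),
\end{equation}
the total coefficient of $v_{(b+1)}$ is at most $(\ell-b)(M+\ell/2)$. With $Z=\Sigma(\gamma)/\mu$, the Cauchy--Schwarz inequality and Lemma \ref{lem:noise}(i) for $k=\lceil\ell\rceil$ give
\[
Z^2=\sum_{0\le b<\ell}(\ell-b)^2<\Big(M+\frac\ell2\Big)\sum_{0\le b<\ell}(\ell-b)v_{(b+1)}
\le\Big(M+\frac\ell2\Big)Z\sqrt{1+\mu+2\gamma}\;2t .
\]
As $2\mu M=1+\mu+\Delta$ and $\gamma\le\Delta$, this contradicts \eqref{general}. Fix $b$ satisfying \eqref{goodb}. From $\gamma\le1/5$ we get $(3+2\mu)\gamma\le(1+\mu+\gamma)/2\le\mu M$, and hence
\begin{equation}\label{bsmall}
(3+2\mu)b\le M .
\end{equation}

\medskip\noindent\textbf{Step 3} (the energy drops). By \eqref{goodb} and $\mu M\le1$, Lemma \ref{lem:inv} applies with $g=v_{(b+1)}+2\xi$ and $\tau_*=1+\xi$. Shift the index so that $k_*=0$. Then $\theta\tau_*\le\tau_0<\tau_*$ and $u_0\le\tau_0-g$. By \eqref{wrong}, every group misclassified by $\cA_1$ has $v_i>v_{(b+1)}$, so $q_1+r_1\le b$. If $v_{(1)}\le\tau_0$, then \eqref{next} and \eqref{bsmall} give
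\begin{equation}\label{half}
u_1\le\frac{(2+\mu)q_1+r_1}{M+q_1-r_1}\,\tau_0\le\frac{\tau_0}2 .
\end{equation}

\medskip\noindent\textbf{Step 4} (part (ii)). Take $\xi=0$ and put $\alpha=3\theta-2$. Then $\epsilon\le\alpha-10\mu$ and $0<\alpha\le\min\{\theta(2\theta-1),\theta^3\}$. Lemma \ref{lem:noise}(i) gives
\[
v_{(1)}\le\sqrt{1+\mu}\,\epsilon<\alpha-9\mu,\qquad v_{(4)}\le\tfrac12\sqrt{1+7\mu}\,\epsilon<\alpha/2 .
\]
So \eqref{half} holds, and $\tau_1-u_1\ge(\theta-\frac12)\tau_0\ge\alpha/2$. Since $\tau_1<1$, \eqref{wrong} yields $q_2+r_2\le3$. By \eqref{next}, $\mu M\ge1/2$ and $9\mu\le1/2$,
\[
(M+q_2-r_2)u_2\le(\tfrac32+\mu)q_2+r_2\le9\mu(M+q_2-r_2).
\]
Thus $\tau_2-u_2\ge\theta^3-9\mu>v_{(1)}$, and \eqref{wrong} gives $\cA_3=\cA^\dag$. As $\tau_2>\epsilon$, (S2) shows that a set accepted earlier by (F) equals $\cA_3$. So the algorithm succeeds with (F).

With (D), it stops at some $\cA=\cA_k$, $k\le3$, and $r_k\le\max\{b,3\}\le M/3$. The vector $e=x(\cA)-x^\dag$ is supported on $\cC=\cA\cup\cA^\dag$, where $L-|\cC|\ge2M/3\ge L/3$. By Lemma \ref{lem:gram}, for every $i$,
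\[
\|\Psi e\|^2\ge(1+\mu)(1-3/L)\|e_i\|^2=(1-2\mu)\|e_i\|^2 .
\]
Put $\epsilon'=\epsilon/\sqrt{1-2\mu}<1$. Rule (D) gives $\|\Psi e\|\le2\epsilon$, so $\|e_i\|\le2\epsilon'<m$ and $\cA\supseteq\cA^\dag$. Then $\Psi e$ is an orthogonal projection of $\eta$, so $\|e_i\|\le\epsilon'$. False groups of $x(\cA)$ therefore have norm at most $\epsilon'$, and true groups have norm at least $2-\epsilon'>\epsilon'$.

\medskip\noindent\textbf{Step 5} (part (iii)). Now $\epsilon<1$ and $v_{(1)}<1$. Take $\xi=17\mu$ and $\gamma=\min\{1/5,\Delta-36\mu\}$. Since $\Delta_\rho\ge\Delta-2\mu$ and $t<1/2$, \eqref{general} follows from \eqref{Sigma} once we check that
\[
4\gamma^3/(3\mu)\ge(1+\mu+\Delta+\gamma)^3 .
\]
If $\gamma=1/5$, the left side is at least $32/3$ and the right side is at most $2.2^3<32/3$. Otherwise $\gamma\ge1.64\mu^{1/3}$ and $\Delta\le0.236$, so the left side exceeds $5$ and the right side is below $1.5^3$.

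Because $(1-\mu)^3(1+17\mu)\ge1+13\mu$, the thresholds $\tau_0,\tau_1,\tau_2$ lie in $[1+13\mu,1+17\mu]$. By \eqref{half}, $u_1\le0.51$. By \eqref{wrong}, a group misclassified by $\cA_2$ has $v_i\ge0.47$. Since $v_{(5)}^2\le(1+9\mu)/5<0.47^2$, there are at most four such groups. For any $k\ge1$ with $u_k\le0.51$ and $q_{k+1}+r_{k+1}\le4$, \eqref{next} gives
\begin{equation}\label{13}
u_{k+1}\le\frac{4\cdot1.53}{M-4}\le13\mu .
\end{equation}
In particular $u_2\le13\mu$.

Call a group exceptional if $v_i>3/4$. By Lemma \ref{lem:noise}(i) there is at most one. If $k\ge2$, $\tau_k\ge1-17\mu$ and $u_k\le13\mu$, then \eqref{wrong} shows that $\cA_{k+1}$ can misclassify only the exceptional group, and \eqref{13} applies again. By induction, both conclusions hold for all $k\ge2$ with $\tau_k\ge1-17\mu$.

If no true group is exceptional, then $\cQ_3=\emptyset$. Also $\cR_3=\emptyset$, since $\tau_2-u_2\ge1>v_{(1)}$. So $\cA_3=\cA^\dag$.

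If a true group is exceptional, then $\cA_{k+1}\subseteq\cA^\dag$ for all $k\geq2$ with $\tau_k\ge1-17\mu$. The first $k$ with $\tau_k\le1-13\mu$ has $\tau_k\ge1-14\mu$ and $2-\tau_k-u_k\ge1>v_{(1)}$. So $\cA_{k+1}=\cA^\dag$.

In both cases the algorithm terminates by (S1). Since $\tau_2>\epsilon$, (S2) shows that the accepted set equals one of the sets $\cA_k$, $k\ge3$, just considered. It is thus a subset of $\cA^\dag$, and it equals $\cA^\dag$ by Lemma \ref{lem:noise}(ii).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{IEEEproof}
\textbf{Step 1} (a family of matrices). All groups have size one. Given $\pi_i\in(0,1]$, put
\[
H=\operatorname{diag}(1+\mu\pi_i^2)-\mu\pi\pi^t,\qquad
\omega_i=\frac{(1+\mu)\pi_i^2}{1+\mu\pi_i^2},\qquad \omega(\cA)=\sum_{i\in\cA}\omega_i .
\]
As $\pi_i$ runs through $(0,1]$, so does $\omega_i$, and $\pi_i=1$ gives $\omega_i=1$. The matrix $H$ has unit diagonal and off-diagonal entries in $[-\mu,0)$. For $h$ supported on $\cA$, the Cauchy--Schwarz inequality gives
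\[
\mu\langle\pi,h\rangle^2\le\frac{\omega(\cA)}L\sum_i(1+\mu\pi_i^2)h_i^2 .
\]
So if $\sum_i\omega_i\le L$, then $H=\Psi^t\Psi$ for a matrix $\Psi$ of coherence at most $\mu$, whose columns $\psi_i$, $i\in\cA$, are independent whenever $\omega(\cA)<L$. For such $\cA$ and $y=\Psi w$,
\begin{equation}\label{explicit}
z_i(\cA)=\begin{cases}w_i-\omega_ic(\cA)/\pi_i,&i\in\cA,\\
(1+\mu\pi_i^2)w_i-(1+\mu)\pi_ic(\cA),&i\notin\cA,\end{cases}
\qquad c(\cA)=\frac{\sum_{i\notin\cA}\pi_iw_i}{L-\omega(\cA)} .
\end{equation}
Indeed, with $h=w-x(\cA)$ and $c=\langle\pi,h\rangle/L$ we have $d_i=(1+\mu\pi_i^2)h_i-(1+\mu)\pi_ic$. On $\cA$, $d_i=0$ gives $\pi_ih_i=\omega_ic$, and off $\cA$ we have $h_i=w_i$. Summing $\pi_ih_i$ determines $c$.

\medskip\noindent\textbf{Step 2} (part (i)). Take $T$ columns with $\pi_i=1$, and let $e=(1,\frac1{M+1},\dots,\frac1{M+1})$. Then $\sum_ie_i=L/(M+1)$, and
\[
\|\Psi e\|^2=(1+\mu)\Big(1+\frac{T-1-L}{(M+1)^2}\Big)=\beta^2 .
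\]
The signals $x'=(0,1,\dots,1)$ and $x'+e$ have different supports, and $m=1$ for both. Each explains $y=\Psi(x'+e/2)$ with noise of norm $\beta/2$.

\medskip\noindent\textbf{Step 3} (the example for part (ii)). Put $\delta=L-2T=\Delta/\mu$. Since $(2T-2)\mu=1-\mu-\Delta>1/3$, we have $\delta<2T-2$. Take $N=\lceil L\rceil$ columns. Let $f=N-T\ge\delta+2$, let $\cF=\{1,\dots,f\}$ be the false indices, and let $x^\dag$ equal one on the other $T$ indices. Put $\pi_i=1$ for $i\ne f$, and choose $\pi_f$ so that $\omega_f=L-N+1$. Then $\sum_i\omega_i=L$.

For $\delta'>\delta$, define a vector $a$ supported on $\cF$ by
\[
a_j=\frac{(\delta'-j+1)_+}{L-\delta'-2}.
\]
As $\delta'\downarrow\delta$, we have $\|a\|\to\Sigma(\Delta)/(1-\mu-\Delta)<t$. By \eqref{sum}, the limit of $\sum_ja_j$ is at most $\delta(\delta+2)/(4T-4)<T$. Fix $\delta'$ so close to $\delta$ that $a\ge0$, $a_f=0$, $\|a\|\le t$ and $\sum_ja_j<T$. Let $\eta=-\Psi a$ and $\epsilon=\|\eta\|$. The off-diagonal entries of $H$ are negative, so $\epsilon\le\|a\|\le t$, and the problem lies in $\cP(\mu,T,t)$.

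For $\cA\subseteq\cF$, \eqref{explicit} with $w=x^\dag-a$ gives
\[
c(\cA)=\frac{T-\sum_{j\in\cF\setminus\cA}a_j}{L-\omega(\cA)} .
\]
This is positive and strictly increasing in $\cA$, and $c(\cF)=1$. We record three properties of the scores for $\cA\subseteq\cF$.

(P1) All true indices have the score $\sigma(\cA)=(1+\mu)(1-c(\cA))$. It is strictly decreasing in $\cA$, and $\sigma(\cF)=0$.

(P2) The score of each $j\in\cF$ is nondecreasing in $\cA$. By \eqref{explicit}, it increases when an index other than $j$ is added. When $j$ itself is added, the score is divided by the squared distance from $\psi_j$ to the span of the active columns, which is at most one.

(P3) If $\cA\ne\cF$, the smallest $j\in\cF\setminus\cA$ has score greater than $\sigma(\cA)$.

To prove (P3), note that this score is $(1+\mu)(a_j+\pi_jc(\cA))$. If $j=f$, then $c(\cA)=T/(T+\omega_f)$, and the claim follows from $\omega_f<2\pi_f\le T\pi_f$. Otherwise write $j=b+1$. Since $\cA\supseteq\{1,\dots,b\}$, it suffices to show $a_{b+1}+2c(\{1,\dots,b\})>1$, that is,
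\[
(L-b)a_{b+1}-2\sum_{l>b}a_l>\delta-b .
\]
If $b\ge\delta'$, the left side is zero and the right side is negative. If $\kappa=\delta'-b>0$, then by \eqref{sum} the left side is at least
\[
\frac{\kappa(L-b-2-\kappa)}{L-\delta'-2}=\kappa>\delta-b .
\]

\medskip\noindent\textbf{Step 4} (the iteration for part (ii)). Let $\phi(\cA)$ be the largest score in $\cF\setminus\cA$. There are finitely many sets, so by (P1) and (P3), every $\theta$ close enough to one satisfies
\[
\theta\phi(\cA)\ge\sigma(\cA)\quad\text{and}\quad\theta\sigma(\cA)\ge\sigma(\cA')\qquad\text{whenever }\cA\subsetneq\cA'\subseteq\cF .
\]
Start \eqref{path} with $\tau_0=\|y\|$. We show by induction that $\cA_k\subseteq\cF$, that $\tau_k\ge\sigma(\cA_k)$, and that all members of $\cA_k$ have score above $\tau_k$. This is clear for $k=0$. If it holds for $k$, then $\cA_k\subseteq\cA_{k+1}\subseteq\cF$, and by (P2) the members of $\cA_{k+1}$ keep scores above $\tau_k\ge\tau_{k+1}$. For the remaining inequality there are three cases:
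\begin{itemize}
\item if $\cA_{k+1}\ne\cA_k$, then $\tau_{k+1}\ge\theta\sigma(\cA_k)\ge\sigma(\cA_{k+1})$;
\item if $\cA_{k+1}=\cA_k\ne\cF$, then $\tau_k\ge\phi(\cA_k)$, so $\tau_{k+1}\ge\theta\phi(\cA_k)\ge\sigma(\cA_{k+1})$;
\item if $\cA_{k+1}=\cA_k=\cF$, then $\sigma(\cA_{k+1})=0$.
\end{itemize}
Hence no true index is ever selected.

\medskip\noindent\textbf{Step 5} (part (iii)). Take the indices $0,1,\dots,T$ with $\pi_i=1$, and let $0$ be the false one. Put $\kappa=(M-1)/(L-K)$ and
\[
x_i^\dag=1\quad(K\le i\le T),\qquad x_l^\dag=x_{l+1}^\dag+\frac\kappa{L-l-1}\quad(1\le l<K).
\]
Then $1\le x_i^\dag<1+\kappa$ for $i\geq1$. Let $\eta=-t\psi_0$ and $\epsilon=t$. For $\cB_l=\{0,\dots,l\}$ with $0\le l<K$, downward induction in \eqref{explicit} gives $c(\cB_l)=x_{l+1}^\dag-\kappa$.

Put $\bar\tau=(1+\mu)\kappa$. At $\cB_l$, the inactive indices with $x_i^\dag=x_{l+1}^\dag$ have score $\bar\tau$, and the other inactive indices have smaller scores. Active true indices have score at least $\kappa+\kappa/(L-l-1)\ge\bar\tau$. Index $0$ has score $\phi_l=t+c(\cB_l)\ge t+1-\kappa$. The assumption on $t$ gives
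\[
(1-\mu)(1+t)>\frac{2(1-\mu)(1-T\mu)}{1-K\mu}\ge\frac{2(1-T\mu)}{1-(K-1)\mu}=2\kappa ,
\]
and so $(1-\mu)\phi_l>\bar\tau$. At the empty set, index $0$ has score $\phi_0$, and the true scores are at most $\bar\tau+\mu\phi_0<\phi_0$.

Thus, for $\rho$ close to one, index $0$ enters alone, and the active set remains $\cB_0$ until the first outer iteration with $\tau<\bar\tau$. The $K$ updates of that iteration produce $\cB_1,\dots,\cB_{K-1}$ and finally $\{0,\dots,T\}$, where the residual is zero. Rule (D) stops there or earlier, in either case at a set different from $\cA^\dag$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{IEEEproof}
Let $\mu\le10^{-3}$, and recall from \eqref{const} that $\beta=1-O(\mu)$. If $\Delta\ge2\mu^{1/3}$, then Theorems \ref{thm:main}(iii) and \ref{thm:lower}(i) give $t_F=\beta/2$, while $\Sigma(\Delta)>1/2$ by \eqref{Sigma}. If $\Delta<2\mu^{1/3}\le1/5$, let $\rho\to1$ in \eqref{cond} and use Theorem \ref{thm:lower}(i), (ii) to obtain
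\[
\min\Big\{\frac12-5\mu,\frac{\Sigma(\Delta)}{(1+\mu+2\Delta)^{3/2}}\Big\}\le t_F\le
\min\Big\{\frac\beta2,\frac{\Sigma(\Delta)}{1-\mu-\Delta}\Big\}.
\]
This proves the statements about $t_F$.

Theorem \ref{thm:lower}(i), and (iii) with $K=1$, give $t_D\le\min\{\beta/2,\Delta/(1-\mu)\}$. For the lower bound, normalize $m=2$ and put
\[
\zeta=3\mu^{1/3},\qquad g=(1-\zeta)\min\{1,2\Delta\},\qquad t=\beta g/2,\qquad\tau_*=\mu Mg/\Delta_\rho .
\]
Then $v_{(1)}\le g$ and $\epsilon\le1$. As $\rho\to1$, we have $2\tau_*-g\to(1+\mu)g/\Delta<2-\zeta$. Let $\rho$ be so close to one that $\Delta_\rho>0$, $2\tau_*-g\le2-\zeta$ and $\theta\ge1-\zeta/2$. Lemma \ref{lem:inv} with $b=0$ gives $r_k=0$ and $u_k\le\tau_k-g$ up to the first threshold below $\tau_*$.

Suppose these two properties hold at an index $k$ with $1\le\tau_k<\tau_*$. By Lemma \ref{lem:step}, $r_{k+1}=0$, and every $i\in\cQ_{k+1}$ has $\|x_i^o\|\le2-\zeta$, hence $v_i\ge\zeta$. Lemma \ref{lem:noise}(i) gives $q_{k+1}\zeta^2\le1+2\mu q_{k+1}$, so $q_{k+1}\le2/\zeta^2$. By \eqref{energy} and \eqref{const},
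\[
u_{k+1}\le4\mu q_{k+1}\le8\mu/\zeta^2\le\zeta/2\le\tau_{k+1}-g .
\]
The two properties therefore persist up to the first threshold below $1$. Step 1 of Appendix \ref{app:main} then shows that the algorithm succeeds with rule (D). Hence $t_D\ge(1-3\mu^{1/3})\beta\min\{1/2,\Delta\}$.
\end{IEEEproof}

\end{document}
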